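\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\U}{\mathcal U}
\newcommand{\G}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Achieving Zero Constraint Violation with Logarithmic Sample Complexity via Randomized Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning under safety requirements is commonly modeled as a constrained Markov decision process (CMDP). Bai et al.\ showed that $O(1/\epsilon^2)$ samples from a generative model suffice to return a policy that, in expectation over the learning process, is $\epsilon$-optimal and violates no constraint. The best instance-dependent bound we know of is $\tilde O(1/\epsilon)$, and it allows a violation of $\epsilon$. We propose a conservative randomized stopping algorithm (CRSA) that attains the guarantee of Bai et al.\ with $O(\log(1/\epsilon))$ samples whenever the Lagrange multiplier is unique. This is the case for almost every choice of constraint thresholds. The instance-dependent constant is explicit and nearly optimal, and the algorithm does not need to know it. On all other strictly feasible instances CRSA still has zero violation and an $\tilde O(1/\epsilon^2)$ bound. A second algorithm comes within an arbitrarily slowly growing factor of $\log(1/\epsilon)$ on every strictly feasible CMDP, after an instance-dependent burn-in. We prove that neither this factor nor the burn-in can be removed.
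\end{abstract}

\section{Introduction}

In many applications of reinforcement learning (RL), an agent has to earn reward while respecting limits on power, delay or risk. The constrained Markov decision process (CMDP) is the standard model for such tasks \cite{altman}. A CMDP with known transitions is a linear program. When the transitions can only be sampled, the feasible set is itself uncertain, and the solution of the estimated program may violate the true constraints.

Bai, Bedi, Agarwal, Koppel and Aggarwal \cite{bai} remove this violation by tightening the constraints. Consider $S$ states, $A$ actions, $I$ constraints, discount factor $\gamma$, Slater margin $\varphi$, and values normalized by $1-\gamma$. Their main result (Theorem 3 there) uses
\begin{equation}\label{eq:bai}
O\Big(\frac{I\,SA\log(SA)}{(1-\gamma)^2\varphi^2\epsilon^2}\Big)
\end{equation}
samples and returns a policy whose expected reward is $\epsilon$-optimal and whose expected constraint values are nonnegative. Later work on zero violation improved the dependence on the horizon but kept the factor $\epsilon^{-2}$ \cite{vaswani,buckley}. A method that tightens by its statistical error pays this factor even on easy instances, because tightening a binding constraint by $T^{-1/2}$ costs reward of the same order. In an unconstrained MDP, by contrast, the expected loss on a fixed instance decays exponentially in the number of samples $T$. This leads to our question: \emph{can the expected loss in a CMDP decay exponentially while the expected violation stays exactly zero?}

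We show that it can. Our contributions are the following.
\begin{itemize}
\item One algorithm attains the guarantee of \cite{bai}, under the same assumption, with
\[
\tilde O\Big(\frac{SA}{(1-\gamma)\max\{\sigma,\epsilon\varphi\}^2}\Big(\min\{S,I\}+\log\frac1{\epsilon\varphi}\Big)\Big)
\]
samples (Theorem \ref{thm:main}). The margin $\sigma$ depends only on the instance and is not given to the algorithm. It is positive whenever the Lagrange multiplier is unique, and then the hidden logarithms stay bounded as $\epsilon\to0$. The sample complexity thus drops from $\epsilon^{-2}$ to $\log(1/\epsilon)$. When $\sigma=0$, the bound still improves \eqref{eq:bai} by a factor $1/(1-\gamma)$, up to logarithms.
\item The main tool is a stopping rule under which the model's error in the constraint values cancels exactly in expectation. The tightening then only has to cover an exponentially unlikely failure event.
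\item For every $\omega(T)\to\infty$, a second algorithm has zero violation and loss at most $e^{-T/\omega(T)}$ on \emph{every} strictly feasible CMDP, once $T$ is large enough (Theorem \ref{thm:all}).
\item Lower bounds show that the exponent of the first result is nearly optimal, and that the qualifications in both results are needed (Theorems \ref{thm:exp} and \ref{thm:limits}).
\end{itemize}

\section{Related Work}

\textbf{Unconstrained RL.} The minimax sample complexity with a generative model was determined in \cite{azar,agarwal,li}. Our bound on the model error adapts the variance argument of \cite{azar} and the leave-one-out argument of \cite{agarwal,li}. Our planner uses the quadratic regularizer of \cite{lee}; see also \cite{geist}.

\noindent\textbf{Worst-case constrained RL.} The conservative constraints of \cite{bai} come from stochastic optimization \cite{akhtar}. Vaswani, Yang and Szepesv\'ari \cite{vaswani} found the minimax rate for one constraint when feasibility is required with high probability. Their method was extended to several constraints in \cite{buckley}, and factored models are treated in \cite{lu}. We borrow from \cite{vaswani,buckley} the use of a net over multipliers. All of these bounds scale as $\epsilon^{-2}$ (Table \ref{tab} in Appendix \ref{app:prelim}).

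\noindent\textbf{Instance-dependent constrained RL.} The closest result is due to Jiang and Ye \cite{jiang}. They identify an optimal basis, re-solve the program with adaptive right-hand sides, and average the solutions. This takes $O(\epsilon^{-1}\log^2(1/\epsilon))$ samples for loss and violation $\epsilon$. We also adapt the right-hand side, but we return one randomly stopped solution in place of an average. In constrained bandits, the optimal \emph{support} can be identified with exponentially small error probability \cite{tang}. Plug-in mixing weights on that support are still accurate only to order $T^{-1/2}$, and this is the error we have to cancel.

\noindent\textbf{Exact simulation.} Bernoulli factories sample exactly from a law that depends on unknown means \cite{keane,nacu,niazadeh}, and random truncation removes bias from estimators \cite{rhee}. Our stopping rule is a construction of this kind. Its state acts as a promised continuation value, as in repeated games \cite{aps}. We use these ideas, but none of the theorems in these papers.

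\section{Problem Formulation}

A CMDP has finite state and action sets $\mathcal S,\mathcal A$, a kernel $P$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. It has rewards $r(s,a)\in[0,1]$ and constraint functions $g(s,a)=(g^1,\dots,g^I)(s,a)\in[-1,1]^I$, with $I\ge1$. Put $H=1/(1-\gamma)$. For a stationary policy $\pi$ and a function $f$ on state-action pairs, the normalized values are given by
\[
Q_f^\pi=(1-\gamma)f+\gamma PV_f^\pi,\qquad V_f^\pi(s)=\sum_a\pi(a|s)Q_f^\pi(s,a),\qquad J_f(\pi)=\ip{\rho}{V_f^\pi}.
\]
We write $J_g$ for the vector $(J_{g^i})_i$. The occupancy measure $\lambda^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Prob(s_t=s,a_t=a)$ satisfies $J_f(\pi)=\ip{\lambda^\pi}{f}$. The occupancy measures form the polytope $\Lambda$ of nonnegative solutions to
\begin{equation}\label{eq:flow}
\sum_a\lambda(s,a)-\gamma\sum_{s',a'}P(s|s',a')\lambda(s',a')=(1-\gamma)\rho(s),\qquad s\in\mathcal S,
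\end{equation}
so the CMDP is the linear program \cite{altman}
\begin{equation}\label{eq:lp}
J^*=\max\{\ip\lambda r:\ \lambda\in\Lambda,\ \ip{\lambda}{g^i}\ge0\ \text{for all }i\}.
\end{equation}
Let $f_u=r+\ip ug$, let $Q_u^*,V_u^*$ be the optimal values of the unconstrained MDP with reward $f_u$, and let $D(u)=\ip\rho{V_u^*}$. Strong duality gives $J^*=\min_{u\ge0}D(u)$. The minimizers are the \emph{multipliers}.

Only $P$ is unknown. A sample is an independent draw from $P(\cdot|s,a)$ at a pair chosen by the learner. After at most $T$ samples, the learner returns a stationary policy $\bar\pi$. The goal is that of \cite[Theorem 3]{bai}:
\begin{equation}\label{eq:goal}
\E[J_{g^i}(\bar\pi)]\ge0\ \text{ for all }i,\qquad J^*-\E[J_r(\bar\pi)]\le\epsilon.
\end{equation}
The expectation is over the samples and the learner's own randomness. We call the first condition \emph{zero violation} and the quantity $J^*-\E[J_r(\bar\pi)]$ the \emph{loss}.

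\section{Algorithm Development}

Half of the budget is used to build a model. We draw $N=\lfloor T/(2SA)\rfloor$ samples at each pair and form the empirical kernel $\hat P$. Hats denote values computed under $\hat P$. With $\tau=1/T$, let $(\hat V_u,\hat Q_u)$ be the unique solution of
\begin{equation}\label{eq:reg}
V(s)=\max_{p}\big\{\ip{p}{Q(s,\cdot)}-(1-\gamma)\tau\|p\|_2^2\big\},\qquad Q=(1-\gamma)f_u+\gamma\hat PV,
\end{equation}
where $p$ ranges over distributions on $\mathcal A$. Let $\hat\pi_u(\cdot|s)$ be the maximizer and let $\hat D(u)=\ip\rho{\hat V_u}$. The quadratic term makes $\hat\pi_u$ continuous in $u$, and it still gives clearly inferior actions probability zero.

For a threshold vector $b\in\mathbb R^I$, the \emph{planner} returns
\begin{equation}\label{eq:plan}
\pi[b]=\hat\pi_{\hat u},\qquad \hat u\in\arg\min_{u\in\U}\{\hat D(u)-\ip ub\},\qquad \U=\{u\ge0:\|u\|_1\le4/\varphi\}.
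\end{equation}
Ties are broken by least Euclidean norm. This convex program is the dual of the regularized empirical problem with constraints $\hat J_g\ge b$. We count only samples and take it to be solved exactly. The planned slack is $\xi[b]=\hat J_g(\pi[b])-b$.

The other half of the budget is used for rollouts. A \emph{rollout} of $\pi$ draws $\ell$ with $\Prob(\ell=k)=(1-\gamma)\gamma^k$ for $k\ge0$. It runs $\pi$ from $\rho$ for $\ell$ transitions and reports $(s_\ell,a_\ell)$. The reported pair has law $\lambda^\pi$, so $\hat J_g(\pi)-g(s_\ell,a_\ell)$ is an unbiased estimate of the model's error on $\pi$.

Algorithm \ref{alg} keeps a running average $z$ of these estimates and shifts the thresholds by $2z$. Its parameters are
\[
q=\lceil\log_2(2I)\rceil,\qquad w_j=2^{-j}\varphi/8,\qquad n_j=\lfloor T/(16Hj^2)\rfloor,
\]
and a conservative parameter $\kappa$, which is fixed after Lemma \ref{lem:stop}.

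\begin{algorithm}[ht]
\caption{Conservative Randomized Stopping Algorithm (CRSA)}\label{alg}
\textbf{Input}: budget $T$, Slater margin $\varphi$, and $r,g,\rho,\gamma$.\qquad\textbf{Output}: a policy $\bar\pi$.
\begin{algorithmic}[1]
\STATE Form $\hat P$ and set $z=0\in\mathbb R^I$.
\FOR{phase $j=T,T-1,\dots,1$}
\FOR{$n_j$ rounds}
\STATE Set $\pi=\pi[\kappa\one+2z]$ and $h=w_j(w_j-\|z\|_\infty)/(144q)$.
\STATE With probability $h/(1+h)$, return $\pi$.
\STATE Obtain $(s,a)$ from a rollout of $\pi$. If this would bring the total number of rollout transitions above $T/2$, return $\pi$ instead.
\STATE Set $z\leftarrow(1-h)z+h\big(\hat J_g(\pi)-g(s,a)\big)$.
\ENDFOR
\ENDFOR
\STATE Return $\pi[\kappa\one+2z]$.
\end{algorithmic}
\end{algorithm}

The algorithm never uses more than $T$ samples. Step 7 increases $\|z\|_\infty$ by at most $2h<w_j-\|z\|_\infty$. Hence $\|z\|_\infty<w_j$ throughout phase $j$, and $\|z\|_\infty\le w_j/2$ at its start. The width doubles from one phase to the next, which lets the algorithm adapt to the instance.

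\section{Convergence Analysis}

We first study the planner, then the stopping rule, and finally the returned policy. Our only standing assumption is the one made in \cite{bai}.

\begin{assumption}[Strict feasibility]\label{ass}
For a known $\varphi\in(0,1]$, some policy has $J_{g^i}\ge\varphi$ for all $i$.
\end{assumption}

It implies $D(u)\ge\varphi\|u\|_1$ for $u\ge0$, so every multiplier has $\|u^*\|_1\le1/\varphi$. Suppose that the multiplier $u^*$ is unique. Let $\Delta$ be the smallest positive number among $1$, the coordinates $u_i^*$, and the action gaps $V_{u^*}^*(s)-Q_{u^*}^*(s,a)$. Define
\begin{equation}\label{eq:sigma}
\mu=\min\Big\{\varphi,\ \inf_{u\ge0,\,u\ne u^*}\frac{D(u)-J^*}{\|u-u^*\|_1}\Big\},\qquad \sigma=\frac{\mu\Delta}{1+\|u^*\|_1}.
\end{equation}
If the multiplier is not unique, set $\sigma=0$. In both cases $\sigma\le\varphi$. The optimal policy need not be unique.

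\subsection{Convergence Analysis for the Planner}\label{sec:plan}

The first lemma shows that $\sigma=0$ is exceptional.

\begin{lemma}[Positive margin]\label{lem:generic}
If the multiplier is unique, then $\sigma>0$. Moreover, fix any $P,r,g$ and consider the constraints $J_g\ge b$. The multiplier is unique for every strictly feasible $b$ outside a finite union of hyperplanes.
\end{lemma}

The thresholds in Algorithm \ref{alg} depend on $\hat P$, so we need the model to be accurate for all of them at once. Let $\tilde\pi_u$ be the policy defined by \eqref{eq:reg} with $P$ in place of $\hat P$. Put $d=\min\{S,I\}\log T$ and
\[
\eta=2\tau+\sup\big\{\|\hat Q_f^\pi-Q_f^\pi\|_\infty:\ f\in\{r,g^1,\dots,g^I\},\ \pi\in\{\hat\pi_u,\tilde\pi_u\},\ u\in\U\big\}.
\]

\begin{lemma}[Model error]\label{lem:model}
Let $T\ge\max\{2SA,H,1/\varphi\}$. There is a universal constant $C_1$ such that $\Prob\big(\eta>C_1\sqrt{SAH(d+x)/T}\big)\le e^{-x}$ for all $x\ge0$.
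\end{lemma}

\begin{lemma}[Planner]\label{lem:plan}
Suppose that $\eta\le\varphi/4$ and $\|b\|_\infty\le\varphi/4$.
\begin{enumerate}
\item[(a)] We have $\xi[b]\ge0$ and $J^*-J_r(\pi[b])\le5(\eta+\|b\|_\infty)/\varphi$.
\item[(b)] If also $\sigma>0$, $\eta\le\sigma/32$ and $\|b\|_\infty\le\sigma/4$, then
\[
J^*-J_r(\pi[b])=\ip{u^*}{J_g(\pi[b])-\xi[b]}.
\]
\end{enumerate}
\end{lemma}

These lemmas are proved in Appendix \ref{app:plan}. Part (b) is an exact identity, although it needs only a fixed model accuracy. It says that the lost reward is a linear function of the constraint error. If that error has mean zero, so does the lost reward.

\subsection{Stopping Time and Constraint Violation}\label{sec:stop}

Let $\G_j$ be the event that $\eta\le w_j/8$ and that the algorithm returns at step 5 in one of the phases $T,\dots,j$.

\begin{lemma}[Stopping]\label{lem:stop}
Let $T\ge\max\{2SA,H,1/\varphi\}$. There is a universal constant $c_0>0$ such that, for any $\kappa$ and $1\le j\le T$,
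\[
\Prob(\G_j^c)\le\delta_j:=7\exp\Big(d-\frac{c_0w_j^2T}{H(SA+qj^2)}\Big).
\]
\end{lemma}

We set $\kappa=8\delta_1$. This value involves only known quantities and is exponentially small in $T$. The next lemma explains why so little tightening is enough.

\begin{lemma}[Cancellation]\label{lem:balance}
Let $\bar z$ be the value of $z$ when the algorithm returns, and let $Y=J_g(\bar\pi)-\hat J_g(\bar\pi)+2\bar z$. Then $\|Y\|_\infty\le3$ and $\|\E Y\|_\infty\le6\,\Prob(\G_1^c)$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:stop}.

\subsection{Convergence Analysis for the Returned Policy}\label{sec:main}

For $x\in(0,1]$, define the decreasing function
\[
\Psi(x)=\frac{SA+\log(2I)\log^2(2/x)}{(1-\gamma)x^2}.
\]

\begin{theorem}[Zero violation]\label{thm:main}
There is a universal constant $C$ with the following property. Let Assumption \ref{ass} hold, let $\epsilon\in(0,1/2]$, and suppose that
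\begin{equation}\label{eq:T}
T\ge C\,\Psi\big(\max\{\sigma,\epsilon\varphi\}\big)\Big(\min\{S,I\}\log T+\log\frac1{\epsilon\varphi}\Big).
\end{equation}
Then Algorithm \ref{alg}, which is given neither $\sigma$ nor $\epsilon$, uses at most $T$ samples and returns $\bar\pi$ with
\[
\E[J_{g^i}(\bar\pi)]\ge0\ \text{ for all }i,\qquad J^*-\E[J_r(\bar\pi)]\le\epsilon .
\]
\end{theorem}

The two terms in the maximum give two corollaries.

\begin{corollary}[Exponential rate]\label{cor:exp}
Suppose that the multiplier is unique and $T\ge2C\Psi(\sigma)(d+\log(2/\varphi))$. Then Algorithm \ref{alg} has zero violation, and
\[
J^*-\E[J_r(\bar\pi)]\le\frac1\varphi\exp\Big(-\frac{T}{2C\Psi(\sigma)}\Big).
\]
\end{corollary}

\begin{corollary}[Worst case]\label{cor:worst}
On every instance satisfying Assumption \ref{ass}, Algorithm \ref{alg} attains \eqref{eq:goal} with
\[
T=\tilde O\Big(\frac{\min\{S,I\}\,SA}{(1-\gamma)\varphi^2\epsilon^2}\Big).
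\]
At this budget, with probability at least $1-\epsilon\varphi$, the returned policy itself has $J_r(\bar\pi)\ge J^*-\epsilon$ and $J_{g^i}(\bar\pi)\ge-\epsilon\varphi$ for all $i$.
\end{corollary}

Instances with several multipliers can also be solved at a nearly exponential rate. The price is that the budget at which the violation becomes zero is no longer determined by $\varphi$ and the problem size.

\begin{theorem}[All strictly feasible instances]\label{thm:all}
Let $\omega$ be any positive function with $\omega(T)\to\infty$. There is an algorithm with the same inputs as Algorithm \ref{alg} for which the following holds. For every CMDP satisfying Assumption \ref{ass} there is a $T_0$ such that, for all $T\ge T_0$,
\[
\E[J_{g^i}(\bar\pi)]\ge0\ \text{ for all }i,\qquad J^*-\E[J_r(\bar\pi)]\le e^{-T/\omega(T)}.
\]
\end{theorem}

For example, $O(\log(1/\epsilon)\log\log(1/\epsilon))$ samples suffice on every such CMDP as $\epsilon\to0$. We make no claim about the running time of this second algorithm. The results of this subsection are proved in Appendix \ref{app:main}.

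\section{Lower Bounds on Two Example Systems}\label{sec:lower}

The first system is a variant of the hard instance of \cite{azar}.

\begin{theorem}[The exponent]\label{thm:exp}
Let $\gamma\ge1/2$, let $k\ge1$ be an integer, and let $0<\sigma_0\le1/22$. There is a family of CMDPs with $S=2k+2$, $A=2$, $I=1$, $\varphi=1$ and $\sigma\ge\sigma_0$ such that every algorithm with budget $T$ has, on some member, loss at least
\[
\frac{\sigma_0}{4k}\exp\big(-2000(1-\gamma)\sigma_0^2T/k\big).
\]
\end{theorem}

Thus the exponent in Corollary \ref{cor:exp} cannot be improved in general, apart from a constant factor and the additive logarithmic term in $\Psi$.

The second system, $M_\theta$ for $\theta\in(-1,0]$, has $\gamma=1/2$ and three states. Two of them, $+$ and $-$, are absorbing, with $r=0$ and $g=\pm1$. The initial state has $g=0$ and two actions. Action 1 earns reward 1 and moves to $\pm$ with probability $(1\pm\theta)/2$. Action 2 earns nothing and moves to $+$. A policy that takes action 2 with probability $p$ has
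\[
J_r=\frac{1-p}2,\qquad J_g=\frac{p+(1-p)\theta}2 .
\]
So Assumption \ref{ass} holds with $\varphi=1/2$, and $D(u)=\frac12\max\{1+u\theta,u\}$. For $\theta<0$ this gives $\sigma=|\theta|/(4+2|\theta|)$. For $\theta=0$, every $u\in[0,1]$ is a multiplier.

\begin{theorem}[The qualifications are needed]\label{thm:limits}
There is a universal $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] An algorithm with budget $T\ge3$ and zero violation on every $M_\theta$ has loss at least $c/\sqrt{T\log T}$ on $M_0$.
\item[(b)] If an algorithm has loss $O(e^{-aT})$ on $M_0$ for some $a>0$, then on some $M_\theta$ it has $\E[J_g(\bar\pi)]<0$ for all large $T$.
\item[(c)] Let $\epsilon\le1/32$. Suppose that, for each $\theta\in[-3/4,-1/2]$, the returned policy is itself feasible and $\epsilon$-optimal with probability at least $3/4$. Then $T\ge c/\epsilon^2$, although all these instances have $\sigma\ge1/10$.
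\end{enumerate}
\end{theorem}

By (a), uniqueness cannot be dropped from Corollary \ref{cor:exp}, and $T_0$ in Theorem \ref{thm:all} must depend on the instance. By (b), $\omega$ cannot be replaced by a constant, even one that depends on the instance. By (c), the logarithmic rate is specific to the criterion \eqref{eq:goal} and does not extend to the criterion of \cite{vaswani}. The proofs are in Appendix \ref{app:lower}.

\section{Conclusion}

Zero expected violation does not require tightening the constraints by the statistical error. With randomized stopping, an exponentially small tightening suffices. The guarantee of \cite{bai} then costs $O(\log(1/\epsilon))$ samples whenever the multiplier is unique, and asymptotically almost as few on every strictly feasible CMDP. The margin $\sigma$ can be small, and the gain over the worst case begins when $\epsilon\varphi<\sigma$. Unlike the algorithm of \cite{bai}, ours stores an empirical model. We leave a model-free version open.

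\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Comparison with earlier bounds}

Table \ref{tab} uses normalized values. The bounds of \cite{vaswani,buckley} are stated for unnormalized accuracy and Slater margin, and we have substituted $H\epsilon$ and $H\varphi$ for these. The symbol $O_M$ hides constants that depend on the instance. The setting of \cite{jiang} also allows noisy rewards and costs, whereas ours are deterministic, as in \cite{bai}.

\begin{table}[ht]\centering\small
\begin{tabular}{|l|l|l|}\hline
Result & Samples & Violation\\\hline
Bai et al.\ \cite{bai} & $\tilde O(ISAH^2/(\varphi\epsilon)^2)$ & zero in expectation\\
Vaswani et al.\ \cite{vaswani}, $I=1$ & $\tilde O(SAH/(\varphi\epsilon)^2)$ & zero with high probability\\
Buckley et al.\ \cite{buckley} & $\tilde O(I^3SAH/(\varphi\epsilon)^2)$ & zero with high probability\\
Jiang and Ye \cite{jiang} & $O_M(\epsilon^{-1}\log^2(1/\epsilon))$ & $\epsilon$\\\hline
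Corollary \ref{cor:worst} & $\tilde O(\min\{S,I\}SAH/(\varphi\epsilon)^2)$ & zero in expectation\\
Corollary \ref{cor:exp}, unique multiplier & $O(\Psi(\sigma)\log(1/\epsilon))+O_M(1)$ & zero in expectation\\
Theorem \ref{thm:all} & $O_M(\log(1/\epsilon)\log\log(1/\epsilon))$ & zero in expectation\\\hline
\end{tabular}
\caption{Sample complexity of discounted CMDPs with a generative model.}\label{tab}
\end{table}

\subsection{Properties of the regularized equation}

The map defined by \eqref{eq:reg} is a monotone $\gamma$-contraction in the supremum norm. We use four consequences.
\begin{enumerate}
\item[(R1)] Its fixed point is the largest value of any policy $\pi$ for the reward $f_u(s,a)-\tau\|\pi(\cdot|s)\|_2^2$, and $\hat\pi_u$ attains it. The penalty lies in $[0,\tau]$, so $\hat Q_{f_u}^\pi-\tau\le\hat Q_u\le\hat Q_{f_u}^{\hat\pi_u}$ for every $\pi$. Under $P$, the same argument gives $Q_{f_u}^{\tilde\pi_u}\ge Q_u^*-\tau$. Both statements also hold for $V$.
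\item[(R2)] Contraction gives $\|\hat Q_u-\hat Q_{u'}\|_\infty\le\|u-u'\|_1$.
\item[(R3)] The maximizer $\hat\pi_u(\cdot|s)$ is the Euclidean projection of $x=H\hat Q_u(s,\cdot)/(2\tau)$ onto the simplex. Its coordinates are $[x_a-t]_+$ for some $t\ge\max_ax_a-1$. So every action in its support has $\hat Q_u(s,a)\ge\max_{a'}\hat Q_u(s,a')-2\tau$.
\item[(R4)] By (R1), $\hat D$ is convex on $\mathbb R^I$ and has the subgradient $\hat J_g(\hat\pi_u)$ at $u$. By (R2) and (R3) this subgradient is continuous in $u$, so it is the gradient.
\end{enumerate}

\section{Proofs for Section \ref{sec:plan}}\label{app:plan}

\subsection{Proof of Lemma \ref{lem:generic}}

The function $D$ is a maximum of finitely many affine functions, one for each deterministic policy. Its directional derivative $D'(u^*;v)$ is therefore continuous in $v$, and $D(u^*+tv)=J^*+tD'(u^*;v)$ for small $t>0$. If $u^*$ is unique, this derivative is positive on the compact set of feasible unit directions. Convexity gives $D(u)-J^*\ge D'(u^*;u-u^*)$. Hence $\mu>0$ and $\sigma>0$.

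A strictly feasible $b$ lies in the interior of the domain of the optimal value function. By Fact 1 in Appendix \ref{app:facts}, this function is differentiable there outside finitely many hyperplanes, and differentiability makes the multiplier unique.\qed

\subsection{Proof of Lemma \ref{lem:model}}

Throughout, $(\pi,f)$ ranges over the pairs in the definition of $\eta$.

\emph{Step 1: a net independent of the samples at one state.} Fix a state $s$, a function $f$ and a kernel $P'\in\{P,\hat P\}$. Take parameters $u\in\U$, $|y|\le6/\varphi$ and $|y'|\le1$. Solve \eqref{eq:reg} with kernel $P'$ at the states other than $s$, holding $V(s)=y$. This defines a policy at those states. Evaluate it for $f$ under $\hat P$, holding the value at $s$ equal to $y'$. Call the result $W_{u,y,y'}\in[-1,1]^S$.

These vectors do not depend on the samples drawn at $s$. They include every $\hat V_f^\pi$. Indeed, let $y$ be the actual regularized value at $s$, whose modulus is at most $2+4/\varphi$, and let $y'=\hat V_f^\pi(s)$. Uniqueness of the two fixed points then gives $W_{u,y,y'}=\hat V_f^\pi$.

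Change the parameters by at most $t$ in the norm $\max\{\|u\|_1,|y|,|y'|\}$. By contraction, the regularized action values change by at most $t$. Projection is nonexpansive, so each action distribution changes by at most $AHTt/2$ in $\ell_1$. A second contraction argument shows that $W$ changes by at most $\max\{t,AH^2Tt/2\}\le T^4t$.

Take $t=T^{-5}$ and let $f$ and $P'$ vary. The vectors $W$ then have a $1/T$-net in the supremum norm of size at most $2(I+1)(1+12T^6)^{I+2}$. A grid of $[-1,1]^S$ is another such net, of size $(2T+1)^S$. Let $n$ be the smaller of these two numbers and put $L=x+\log(2SAn)$. Then $1\le L\le x+O(d)$.

\emph{Step 2: concentration.} Condition on the samples at the other states and apply Bernstein's inequality (Fact 4) to each action at $s$ and each vector in the net. Then take a union bound over all states. Passing from a net point to a vector within distance $1/T\le1/N$ changes the deviation by at most $2/N$ and the standard deviation by at most $1/N$. So with probability at least $1-e^{-x}$, every $v=\hat V_f^\pi$ satisfies, at every state-action pair,
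\begin{equation}\label{eq:bern}
|\chi|\le\sqrt{2L\operatorname{Var}(v)/N}+6L/N,
\end{equation}
where $\chi=(\hat P-P)v$ and $\operatorname{Var}(v)=Pv^2-(Pv)^2$.

\emph{Step 3: total variance.} Fix a starting pair, and let $\nu$ be the occupancy measure of $\pi$ from that pair under $P$. Unrolling
\[
\hat Q_f^\pi-Q_f^\pi=\gamma\chi+\gamma P(\hat V_f^\pi-V_f^\pi)
\]
bounds the error at the starting pair by $E:=\gamma H\ip\nu{|\chi|}$.

Write $\hat Q=\hat Q_f^\pi$. The flow equation for $\nu$ and Jensen's inequality give $\gamma\ip\nu{Pv^2}\le\ip\nu{\hat Q^2}$. Also $\hat Q-\gamma Pv=(1-\gamma)f+\gamma\chi$ and $|\hat Q+\gamma Pv|\le2$. Therefore
\[
\gamma^2\ip\nu{\operatorname{Var}(v)}\le\ip\nu{\hat Q^2-(\gamma Pv)^2}\le2(1+E)/H.
\]
Put $\beta=HL/N$. By \eqref{eq:bern} and the Cauchy--Schwarz inequality,
\[
E\le2\sqrt{\beta(1+E)}+6\beta\le2\sqrt\beta+E/2+8\beta .
\]
So $E\le4\sqrt\beta+16\beta$. The error is also at most 2, hence at most $20\sqrt\beta$ in all cases. Since $\beta\ge1/T$, we obtain $\eta\le22\sqrt\beta$. Finally, $N\ge T/(4SA)$.\qed

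\subsection{Proof of Lemma \ref{lem:plan}}

For $u\in\U$, let $\alpha=(\eta-2\tau)(1+\|u\|_1)$. By (R1) and linearity of values in the reward,
\[
Q_u^*-\alpha-2\tau\le\hat Q_{f_u}^{\tilde\pi_u}-\tau\le\hat Q_u\le\hat Q_{f_u}^{\hat\pi_u}\le Q_u^*+\alpha .
\]
The same holds for $V$. Hence
\begin{equation}\label{eq:close}
\|\hat Q_u-Q_u^*\|_\infty\le\eta(1+\|u\|_1),\qquad|\hat D(u)-D(u)|\le\eta(1+\|u\|_1).
\end{equation}
Write $F(u)=\hat D(u)-\ip ub$, $\pi=\pi[b]$ and $\xi=\xi[b]$.

(a) Using $D(u)\ge\varphi\|u\|_1$ and \eqref{eq:close}, we have $1\ge F(0)\ge F(\hat u)\ge\varphi\|\hat u\|_1/2-1/4$. So $\|\hat u\|_1\le5/(2\varphi)$, and the norm constraint in $\U$ is inactive. By (R4), $\nabla F(\hat u)=\xi$. The optimality conditions are therefore
\begin{equation}\label{eq:kkt}
\xi\ge0,\qquad\hat u_i\xi_i=0\quad\text{for all }i.
\end{equation}
By (R1) and \eqref{eq:kkt}, $\hat J_r(\pi)\ge\hat D(\hat u)-\ip{\hat u}{\hat J_g(\pi)}=F(\hat u)$. Since $D(\hat u)\ge J^*$,
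\[
J_r(\pi)\ge F(\hat u)-\eta\ge J^*-2\eta-\|\hat u\|_1(\eta+\|b\|_\infty)\ge J^*-5(\eta+\|b\|_\infty)/\varphi .
\]

(b) Let $t=\|\hat u-u^*\|_1$ and $\Gamma=1+\|u^*\|_1$, so that $\eta\Gamma\le\mu\Delta/32$. Since $u^*\in\U$, we have $F(\hat u)\le F(u^*)$. With \eqref{eq:sigma}, \eqref{eq:close} and $\sigma\le\mu$, this gives
\[
\mu t\le D(\hat u)-D(u^*)\le\|b\|_\infty t+\eta(2\Gamma+t)\le\mu t/2+2\eta\Gamma .
\]
Thus $t\le\Delta/8$. In particular $u_i^*>0$ implies $\hat u_i>0$, so $\ip{u^*}\xi=0$ by \eqref{eq:kkt}.

Next, (R2) and \eqref{eq:close} give $\|\hat Q_{\hat u}-Q_{u^*}^*\|_\infty\le t+\eta\Gamma\le5\Delta/32$. By (R3) and $2\tau\le\eta\le\Delta/32$, every action used by $\pi$ at any state has
\[
V_{u^*}^*(s)-Q_{u^*}^*(s,a)\le11\Delta/32<\Delta .
\]
By the definition of $\Delta$, this gap is zero. So $\pi$ is exactly optimal for the reward $f_{u^*}$ under the true kernel, that is, $J_r(\pi)+\ip{u^*}{J_g(\pi)}=D(u^*)=J^*$. Together with $\ip{u^*}\xi=0$, this is the claim.\qed

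\section{Proofs for Section \ref{sec:stop}}\label{app:stop}

The \emph{uncapped process} is Algorithm \ref{alg} without the budget check in step 6. We run both on the same randomness, so they agree until that check is triggered.

\subsection{Proof of Lemma \ref{lem:stop}}

Write $w=w_j$, and condition on a model $\hat P$ with $\eta\le w/8$. Consider one round of phase $j$ of the uncapped process. Expectations below are conditional on the past and on not returning at step 5. Primes denote values after step 7.

Let $y_1,\dots,y_{2I}\in(0,2)$ be the numbers $1\pm z_i/w$, and put
\[
m=\min_ky_k,\qquad\Phi=\sum_ky_k^{-q},\qquad W=\Phi^{1/q}.
\]
Then $h=w^2m/(144q)$. Since $(2I)^{1/q}\le2$, we have $1\le1/m\le W\le2/m$.

The vector $X=\hat J_g(\pi)-g(s,a)$ satisfies $\|X\|_\infty\le2$ and $\|\E X\|_\infty\le\eta\le w/8$. Each $y=y_k$ moves to $y'=y(1+\zeta)$, where $\zeta=h(1-y\pm X_i/w)/y$. Hence
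\[
|\zeta|\le\frac{3h}{wy}\le\frac1{48q},\qquad\E\zeta\ge\frac{7h}{8y}-h,\qquad2q^2\zeta^2\le\frac{18q^2h^2}{w^2y^2}\le\frac{qh}{8y}.
\]
For $|\zeta|\le1/(48q)$, the second derivative of $(1+\zeta)^{-q}$ is at most $4q^2$. So $(1+\zeta)^{-q}\le1-q\zeta+2q^2\zeta^2$, and
\[
\E[(y')^{-q}]\le y^{-q}\Big(1+qh-\frac{3qh}{4y}\Big).
\]
The power mean inequality gives $\sum_ky_k^{-q-1}\ge\Phi\cdot(\Phi/(2I))^{1/q}\ge\Phi/(2m)$. Summing over $k$, we get
\[
\E\Phi'\le\Phi\Big(1+qh-\frac{3qh}{8m}\Big).
\]
By Jensen's inequality and $(1+qt)^{1/q}\le1+t$, it follows that $\E W'\le W(1+h-3h/(8m))$. The round is survived with probability $1/(1+h)$, and
\[
\frac{\E W'}{1+h}\le W\Big(1-\frac h{4m}\Big)=W\Big(1-\frac{w^2}{576q}\Big).
\]
Thus the expectation of $W$ times the indicator of survival shrinks by this factor in each round. At the start of the phase $m\ge1/2$, so $W\le4$. Since $W\ge1$ always, the probability of surviving phase $j$ is at most
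\[
4\exp\Big(-\frac{n_jw^2}{576q}\Big)\le5\exp\Big(-\frac{w^2T}{9216Hqj^2}\Big).
\]

We now bound the probability that the budget check is triggered. There are at most $\sum_jn_j\le T/(8H)$ rollouts, with independent geometric lengths. For $t=1/(2H)$ we have $\gamma=1-2t$ and $e^t\le1/(1-t)$, so $\E e^{t\ell}=2t/(1-\gamma e^t)\le2$. The total length therefore exceeds $T/2$ with probability at most $2^{T/(8H)}e^{-T/(4H)}\le e^{-T/(8H)}$.

Finally, Lemma \ref{lem:model} gives $\Prob(\eta>w/8)\le\exp(d-w^2T/(64C_1^2SAH))$. Adding the three bounds proves the lemma with $c_0=\min\{1/(64C_1^2),1/9216\}$.\qed

\subsection{Proof of Lemma \ref{lem:balance}}

We have $\|Y\|_\infty\le2+2w_1\le3$. In the uncapped process, let $M$ equal $z$ until a return at step 5. At such a return, freeze $M$ at the value $2z-\bar X$, where $\bar X=\hat J_g(\pi)-J_g(\pi)$. The rollout is unbiased, so the conditional mean of $M$ after a round that starts at $z$ is
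\[
\frac h{1+h}(2z-\bar X)+\frac1{1+h}\big((1-h)z+h\bar X\big)=z .
\]
Hence $M$ is a martingale with finitely many steps that starts at 0. Its final value has mean zero and supremum norm at most 3. On $\G_1$ this final value equals $Y$. So $\|\E Y\|_\infty\le6\,\Prob(\G_1^c)$.\qed

\section{Proofs for Section \ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\bar\sigma=\max\{\sigma,\epsilon\varphi\}\le\varphi$. Choose $j\ge1$ with $\bar\sigma/128<w_j\le\bar\sigma/64$. Then $j\le\log_2(16/\bar\sigma)$, so $H(SA+qj^2)/w_j^2=O(\Psi(\bar\sigma))$. For a large enough universal $C$, condition \eqref{eq:T} therefore implies $T\ge\max\{2SA,H,1/\varphi,j\}$ and
\[
\delta_1\le\delta_j\le\epsilon\varphi/1024 .
\]
In particular $\kappa=8\delta_1<w_j$. The returned policy is $\bar\pi=\pi[b]$ with $b=\kappa\one+2\bar z$. We always have $\|b\|_\infty\le3w_1\le\varphi/4$. On $\G_j$ we have $\|b\|_\infty\le3w_j$ and $\eta\le w_j/8$. By the definitions of $Y$ and $\xi$,
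\begin{equation}\label{eq:decomp}
J_g(\bar\pi)=\kappa\one+Y+\xi[b].
\end{equation}

\emph{Constraints.} On $\G_1$, Lemma \ref{lem:plan}(a) gives $\xi[b]\ge0$. In all cases $\xi[b]\ge-2\cdot\one$. Lemmas \ref{lem:stop} and \ref{lem:balance} now yield
\[
\E[J_{g^i}(\bar\pi)]\ge\kappa-6\delta_1-2\delta_1=0 .
\]

\emph{Reward when $\bar\sigma=\epsilon\varphi$.} On $\G_j$, Lemma \ref{lem:plan}(a) gives $J^*-J_r(\bar\pi)\le20w_j/\varphi\le5\epsilon/16$. Off $\G_j$ this difference is at most 1. The loss is at most $5\epsilon/16+\delta_j\le\epsilon$.

\emph{Reward when $\bar\sigma=\sigma$.} On $\G_j$, Lemma \ref{lem:plan}(b) applies. With \eqref{eq:decomp} it gives
\[
J^*-J_r(\bar\pi)-\ip{u^*}{\kappa\one+Y}=0 .
\]
Off $\G_j$ the left side is at most $1+3\|u^*\|_1\le4/\varphi$. Taking expectations and using Lemma \ref{lem:balance},
\[
J^*-\E[J_r(\bar\pi)]\le\frac{\kappa+6\delta_1+4\delta_j}\varphi\le\frac{18\delta_j}\varphi\le\epsilon .
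\]
This completes the proof.\qed

\subsection{Proofs of Corollaries \ref{cor:exp} and \ref{cor:worst}}

For Corollary \ref{cor:exp}, take $\epsilon=\varphi^{-1}\exp(-T/(2C\Psi(\sigma)))$. The hypothesis gives $\epsilon\le1/2$. Since $\Psi$ is decreasing, it also gives \eqref{eq:T}.

For Corollary \ref{cor:worst}, take $T\ge C\Psi(\epsilon\varphi)(d+\log(1/(\epsilon\varphi)))$ and repeat the proof above with $\bar\sigma=\epsilon\varphi$. That case makes no use of $\sigma$. On $\G_j$ it gives $J_r(\bar\pi)\ge J^*-\epsilon$ and $J_{g^i}(\bar\pi)\ge b_i-\eta\ge-4w_j\ge-\epsilon\varphi$.\qed

\subsection{Proof of Theorem \ref{thm:all}}

We reduce to Corollary \ref{cor:exp}. A \emph{surrogate} is specified by a set $B\subseteq\mathcal S\times\mathcal A$ and disjoint sets $K_1,K_2\subseteq\{1,\dots,I\}$. It is the CMDP with the same dynamics and the reward
\[
r'=\frac{\one_B-\sum_{i\in K_1}g^i+I}{2I+1}\in[0,1].
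\]
It keeps the constraint functions indexed by $K_1\cup K_2$ and replaces the others by the constant 1. There are finitely many surrogates, and each inherits Assumption \ref{ass}. Call a surrogate \emph{valid for $P$} if, under $P$, its multiplier is unique and each of its optimal occupancy measures is an optimal solution of \eqref{eq:lp}.

\emph{Step 1: a valid surrogate exists.} Let $\lambda^\circ$ solve \eqref{eq:lp}. Let $B$ be its support, $K$ the set of constraints tight at $\lambda^\circ$, and $K_2$ the complement of $K$. Let $Z$ be the space of vectors supported on $B$ that solve the homogeneous version of \eqref{eq:flow}. Then $\lambda^\circ+x\in\Lambda$ for all small $x\in Z$. Among the functionals $x\mapsto\ip x{g^i}$ on $Z$ with $i\in K$, choose a basis of their span, indexed by $K_1$.

Give the surrogate constraints a threshold vector $b$. Every feasible $\lambda$ satisfies
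\[
\lambda(B)-\sum_{i\in K_1}\ip\lambda{g^i}\le1-\sum_{i\in K_1}b_i .
\]
Equality holds exactly when $\lambda(B)=1$ and $\ip\lambda{g^i}=b_i$ for $i\in K_1$. By linear independence, there is $x\in Z$ of norm $O(\|b\|_\infty)$ with $\ip x{g^i}=b_i$ for $i\in K_1$. For small $b$, the point $\lambda^\circ+x$ is feasible and attains equality. So the optimal value is affine near $b=0$, and the multiplier is unique by Fact 1.

Now let $\lambda$ be optimal for the surrogate at $b=0$. Then $\lambda-\lambda^\circ$ lies in $Z$ and is annihilated by the functionals in $K_1$, hence by all those in $K$. So $\lambda$ is feasible for \eqref{eq:lp}, and every inequality that is tight at $\lambda^\circ$ is tight at $\lambda$. By complementary slackness, $\lambda$ is optimal for \eqref{eq:lp}.

\emph{Step 2: selecting a valid surrogate.} We use an enumeration argument of Dembo and Peres \cite{dembo}. Fix the known data $r,g,\rho,\gamma,\varphi$. For each surrogate, consider the kernels that satisfy Assumption \ref{ass} and for which it is valid. This set is defined by a first-order formula in polynomial inequalities, so by Fact 3 it is a countable union of closed sets. List these closed sets, over all surrogates, as $\mathcal K_1,\mathcal K_2,\dots$, each labeled by its surrogate. The list does not depend on $P$, and by Step 1 some member contains $P$.

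Decreasing $\omega$ only strengthens the claim, so assume $\omega(T)\le T$. Put $t_T=\omega(T)^{-1/4}$ and $\beta_T=\frac12e^{-T/\omega(T)}$. Form an empirical kernel $\check P$ from $\lfloor T/(2SA)\rfloor$ samples per pair. Select the label of the first $\mathcal K_k$ within entrywise distance $t_T$ of $\check P$, or an arbitrary surrogate if there is none.

Let $\mathcal E$ be the event that all entries of $\check P-P$ have modulus at most $t_T$. By Hoeffding's inequality,
\[
\Prob(\mathcal E^c)\le2S^2A\exp\big(-2\lfloor T/(2SA)\rfloor t_T^2\big)=o(\beta_T).
\]
Let $k^*$ be the first index with $P\in\mathcal K_{k^*}$. The finitely many earlier sets are closed, so their distance from $P$ exceeds $2t_T$ for large $T$. On $\mathcal E$ the rule then selects $k^*$, whose label is valid.

\emph{Step 3: the output.} With probability $\beta_T$, return a policy that maximizes the smallest constraint value under $\check P$. On $\mathcal E$, the constraint values of every policy under $P$ and $\check P$ differ by at most $HSt_T$. So for large $T$ this policy has $J_{g^i}\ge\varphi/2$ for all $i$.

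Otherwise, run Algorithm \ref{alg} on the selected surrogate with $\lfloor T/2\rfloor$ fresh samples. Conditional on $\mathcal E$, Corollary \ref{cor:exp} shows that the mean occupancy measure of its output is feasible and $O(e^{-aT})$-optimal for the surrogate, for some instance-dependent $a>0$. By Fact 2, this mean is within $O(e^{-aT})=o(\beta_T)$ of an optimal solution of the surrogate, and hence of \eqref{eq:lp}.

Combining the two branches gives $\E[J_{g^i}(\bar\pi)]\ge\beta_T\varphi/2-o(\beta_T)$ and a loss of at most $\beta_T+o(\beta_T)$. Both claims follow for large $T$.\qed

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:exp}}

The states are $x_1,\dots,x_k$, $y_0,\dots,y_k$ and an absorbing sink, and $\rho$ is uniform on the $x_i$. At $x_i$, action 1 leads to $y_i$ and action 2 leads to $y_0$. At $y_i$, both actions stay with probability $\gamma+t_i(1-\gamma)$ and otherwise move to the sink. Here $t_0=0$ and $t_i\in\{-t,t\}$ for $i\ge1$, where $t=11\sigma_0\le1/2$. The reward is 1 at the $y_i$ and 0 elsewhere. Let $g\equiv1$, so that $u^*=0$, $\mu=1$ and $\sigma=\Delta$.

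The value of $y_i$ is $1/(1+\gamma-\gamma t_i)$. The only positive action gaps are at the $x_i$, and they equal
\[
\frac{\gamma^2t}{(1+\gamma)(1+\gamma-\gamma t_i)}\ge\frac{2t}{21}\ge\sigma_0 .
\]

Let $M$ be the instance with $t_i=-t$ for all $i\ge1$. Under $M$, some $y_i$ with $i\ge1$ is sampled at most $T/k$ times in expectation. Let $M'$ be obtained by setting this $t_i$ to $t$. The Bernoulli divergence satisfies $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. So one sample at $y_i$ contributes at most $16t^2(1-\gamma)\le2000\sigma_0^2(1-\gamma)$.

Draw an action from $\bar\pi(\cdot|x_i)$. The optimal action at $x_i$ differs between $M$ and $M'$. By Fact 5, on one of the two instances the drawn action is wrong with probability at least $\frac14\exp(-2000(1-\gamma)\sigma_0^2T/k)$. A wrong action at $x_i$ costs at least $\sigma_0/k$.\qed

\subsection{Proof of Theorem \ref{thm:limits}}

Only one row of the kernel depends on $\theta$, so we may assume that the algorithm receives $T$ independent draws from it. Let $p$ be the probability that the returned policy gives to action 2, and let $\bar p(\theta)=\E_\theta[p]$. Zero violation on $M_\theta$ means
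\[
\bar p(\theta)\ge p^*(\theta):=\frac{|\theta|}{1+|\theta|}\ge\frac{|\theta|}2 .
\]
The loss on $M_0$ is $\bar p(0)/2$. For $k>1$, the likelihood ratio $\mathcal L$ of $M_\theta$ to $M_0$ satisfies $\E_0\mathcal L^k\le\cosh(k\theta)^T\le e^{k^2\theta^2T/2}$. H\"older's inequality and $p\in[0,1]$ give
\begin{equation}\label{eq:holder}
\bar p(\theta)\le\bar p(0)^{1-1/k}e^{k\theta^2T/2}.
\end{equation}

(a) Take $k=1+\log T$ and $\theta=-(kT)^{-1/2}$, and let $\alpha=1/(2\sqrt{ekT})$. Then \eqref{eq:holder} gives $\bar p(0)\ge\alpha^{1+1/\log T}$. For $T\ge3$ we have $\alpha\ge T^{-2}$, so $\bar p(0)\ge e^{-2}\alpha$.

(b) Take $k=2$ and any $\theta\in(-1,0)$ with $\theta^2<a/2$. By \eqref{eq:holder}, $\bar p(\theta)\to0$ as $T\to\infty$, whereas $p^*(\theta)>0$.

(c) A policy is feasible and $\epsilon$-optimal exactly when $p\in[p^*(\theta),p^*(\theta)+2\epsilon]$. For $|\theta|\le3/4$, the derivative of $p^*$ with respect to $|\theta|$ exceeds $1/4$. So the intervals for $\theta=-1/2$ and $\theta=-1/2-8\epsilon$ are disjoint, and the two laws of the data have total variation distance at least $1/2$. Their divergence is $O(T\epsilon^2)$. Pinsker's inequality gives $T\ge c/\epsilon^2$.\qed

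\section{Standard Results}\label{app:facts}

\noindent\textbf{Fact 1} (linear programming duality). For a polytope $\Lambda$, the function $b\mapsto\max\{\ip\lambda r:\lambda\in\Lambda,\ \ip\lambda{g^i}\ge b_i\ \forall i\}$ is, on its domain, a minimum of finitely many affine functions. The optimal multipliers at $b$ are the negatives of its supergradients at $b$.

\smallskip\noindent\textbf{Fact 2} (Hoffman \cite{hoffman}). For a linear program with an optimal solution, there is a constant $C'$ such that every feasible point with objective gap $t$ is within distance $C't$ of the optimal set.

\smallskip\noindent\textbf{Fact 3} (Tarski--Seidenberg \cite{bcr}). A subset of $\mathbb R^n$ defined by a first-order formula in real polynomial inequalities is a finite union of sets of the form $\{p=0,\ q_1>0,\dots,q_m>0\}$. In particular, it is a countable union of closed sets.

\smallskip\noindent\textbf{Fact 4} (Bernstein). The mean of $N$ independent copies of a $[-1,1]$-valued variable with variance $v$ is within $\sqrt{2vL/N}+2L/N$ of its expectation with probability at least $1-2e^{-L}$.

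\smallskip\noindent\textbf{Fact 5} (\cite[Theorem 14.2 and Lemma 15.1]{ls}). For two laws $\Prob,\Prob'$ and any event $E$, we have $\Prob(E)+\Prob'(E^c)\ge\frac12e^{-\mathrm{KL}(\Prob\|\Prob')}$. For an adaptive sampler with a fixed budget, this divergence is the sum over state-action pairs of the expected number of samples under $\Prob$ times the divergence between the two transition distributions.

\end{document}
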